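# Deficiency of One-Step Estimators with Proximal and Convolution Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau envelope has been proposed as a statistical smoother because a step on it can be asymptotically equivalent to the maximum likelihood estimator (MLE). We ask whether smoothing can improve on the MLE, and whether the choice of smoother matters. For linear regression with nonsmooth log-concave errors, we find the second term of the minimax risk and of the risk of smoothed one-step estimators. From an efficient starting point, the gap between them is an energy distance between the smoothing kernel and a normal law. With Laplace errors, the MLE wastes order $\sqrt n$ observations relative to the exact minimax estimator. A Newton step on the scaled Moreau envelope asymptotically wastes at least as many, while one step on a suitable Gaussian convolution wastes a bounded number. The best estimator built from $k$ adaptively chosen gradient or scaled proximal evaluations wastes order $\sqrt n/k^2$ observations. Order $n^{1/4}$ evaluations are therefore needed to match that single step.

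**Key words.** One-Step Estimator, Moreau Envelope, Deficiency, Oracle Complexity

**AMS subject classifications.** 62F12, 62C20, 65K10

## 1. Introduction.

Asymptotic equivalence gives a reason to stop an optimization method early. It cannot rank the methods that achieve it, since they all have the same limit law. In smooth models little is lost by this, because the usual efficient estimators differ by the worth of a bounded number of observations. When the likelihood has kinks, which is when one wants to smooth it, that number can grow with the sample size.

Bassett and Deride [3] proved that one step of a scaled proximal method can be asymptotically equivalent to the likelihood-based estimator. They interpreted this as support for the Moreau envelope as a statistical smoother, and as a tractable alternative to convolution. In this paper we compare the two smoothers by the number of observations they waste. The minimax estimator is an *average* of Newton steps taken from many points. Convolution can reproduce this average. The gradient of a Moreau envelope is a subgradient of the original objective at a *single* point, and many such evaluations are needed to do the same.

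The remainder of this section reviews deficiency and smoothing. Section 2 gives the second-order risk of convolution-smoothed one-step estimators, and Section 3 does the same for the scaled Moreau envelope. Section 4 determines what any algorithm can achieve with $k$ proximal evaluations. Section 5 contains examples. Supporting results are proved in the appendix.

### 1.1. Deficiency.

We observe $Y_i=x_i^\top\theta+\varepsilon_i$ for $i=1,\dots,n$, where $\theta\in\mathbb R^d$ and $d$ is fixed. We assume the following throughout.

**(A)** The $x_i$, which may depend on $n$, are nonrandom, nonzero and uniformly bounded. They satisfy $n^{-1}\sum_i x_ix_i^\top=I$, and their empirical distribution converges weakly to $Q$. We write $m_r=\int|x|^r\,dQ$.

**(B)** The $\varepsilon_i$ are i.i.d. with density $g=e^{-\rho}$, where $\rho$ is finite and convex. A nondecreasing version $\psi$ of $\rho'$ satisfies $E\psi(\varepsilon)^2=1$ and $\sup_y[\psi(y+1)-\psi(y)]<\infty$. For some $\kappa>0$ and $1\le\beta<2$,
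$$V(t):=E[\psi(\varepsilon-t)-\psi(\varepsilon)]^2\sim\kappa|t|^\beta\qquad(t\to0).$$

The two normalizations make the Fisher information the identity, so loss is measured in the Fisher metric. Smooth models have $\beta=2$. The Laplace density has $\psi=\operatorname{sign}$, $\beta=1$ and $\kappa=2$.

The MLE $\hat\theta$ minimizes $f_n(\theta)=n^{-1}\sum_i\rho(Y_i-x_i^\top\theta)$. Among several minimizers we always take the lexicographically smallest. Pitman's estimator $\hat\theta_P$ is the mean of the density proportional to $e^{-nf_n}$. Both are *equivariant*: adding $x_i^\top\theta'$ to every $Y_i$ adds $\theta'$ to the estimate. For an estimator $\tilde\theta$, let
$$r_n(\tilde\theta)=\sup_\theta nE_\theta|\tilde\theta-\theta|^2,\qquad D_n(\tilde\theta)=\frac nd\Big(r_n(\tilde\theta)-\inf r_n\Big),$$
where the infimum is over all estimators. For an efficient estimator, $D_n$ is to leading order the number of observations wasted. This is the *deficiency* of Hodges and Lehmann [9].

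Put $a_i=x_i/\sqrt n$ and $Z=\sum_i a_i\psi(\varepsilon_i)$. The following facts are classical; see [8] for minimaxity. The appendix proves them in the form we need.

**Proposition 1.1.** *Let $\tilde\theta$ be a possibly randomized estimator with finite risk. Then*
$$r_n(\tilde\theta)\ge r_n(\hat\theta_P)+\inf_\theta nE_\theta|\tilde\theta-\hat\theta_P|^2. \tag{1.1}$$
*In particular, $\hat\theta_P$ is minimax. If $\tilde\theta$ is equivariant, then equality holds in (1.1), and*
$$r_n(\tilde\theta)=d+E\big|\sqrt n(\tilde\theta-\theta)-Z\big|^2. \tag{1.2}$$

The closest earlier results concern the univariate Laplace location model. Fisher [7] showed that the median loses information of order $\sqrt n$. Sugiura and Naing [15] improved on the median with weighted order statistics, and Akahira and Takeuchi [1] give second-order comparisons of likelihood and Bayes estimators. We claim no novelty for the inferiority of the MLE in that model. Limit laws for the remainders of nonsmooth M-estimators, of the kind used in Lemma 2.2, appear in [11, 2].

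These works analyze particular estimators. To our knowledge, the risk formula for general kernels and starting points, the bounded deficiency of the Gaussian step, and the bounds over all adaptive proximal algorithms are new.

### 1.2. Smoothing Methods.

For $C\succ0$, the scaled Moreau envelope of a convex function $f$ is
$$e_Cf(\theta)=\min_{\theta'}\Big\{f(\theta')+\tfrac12|\theta'-\theta|_C^2\Big\},\qquad |u|_C^2=u^\top Cu.$$
The minimizer $p$ is the scaled proximal point $\operatorname{prox}_f^C(\theta)$, and
$$\nabla e_Cf(\theta)=C(\theta-p)\in\partial f(p). \tag{1.3}$$
Under local strong convexity, [3] shows that a proximal step with $C_n\to0$ from a $\sqrt n$-consistent point is asymptotically equivalent to the MLE.

The alternative is to convolve the objective with a kernel. Ionides [10] studied the first-order efficiency of this approach. For quantiles and quantile regression, convolution is known to give second-order gains when the error density is smooth [5, 12, 6]. In our setting the loss is the true negative log-density, so the loss and the density have their kinks at the same place. The relevant bandwidth is then of order $n^{-1/2}$, and there is an exact minimax risk to compare with.

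Below, $K$ and $c$ are positive constants that may change from line to line. They do not depend on $n$, $\theta$ or $k$. We write $\|\cdot\|_q$ for the $L^q$ norm, $q<\infty$, and take $n$ sufficiently large.

## 2. Convolution Smoothing.

We start from an estimator $\hat\theta_{init}$ with the following property.

**(C)** The estimator is equivariant, and $z=\sqrt n(\hat\theta_{init}-\theta)$ is bounded in every $L^q$. Moreover $z=\sum_i a_i\chi(\varepsilon_i)+o_P(1)$, where $E\chi(\varepsilon)=0$, $E\chi(\varepsilon)\psi(\varepsilon)=1$ and $\sigma^2:=E\chi(\varepsilon)^2<\infty$.

Thus $\sigma\ge1$, with equality for an efficient start. Least squares satisfies (C) when the errors are centered.

Let $\nu$ be the law of a centered vector $(U,S)\in\mathbb R^d\times\mathbb R$ with all moments finite. Let $w:\mathbb R^d\to\mathbb R$ be continuous, and let $\nu_x$ be the law of $x^\top U+w(x)S$. Define
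$$f_n^\nu(\theta)=\frac1n\sum_i\int\rho\Big(Y_i-x_i^\top\theta-\frac t{\sqrt n}\Big)\nu_{x_i}(dt),\qquad \hat\theta_\nu=\hat\theta_{init}-\nabla f_n^\nu(\hat\theta_{init}), \tag{2.1}$$
where the gradient is computed with $\psi$ in place of $\rho'$. As the Fisher information is $I$, this is a Newton step. Taking $S=0$ convolves $f_n$ with the law of $U/\sqrt n$. Taking $U=0$ smooths each term with its own bandwidth. Taking both to be zero gives Le Cam's one-step estimator.

The energy distance between laws $\lambda$ and $\lambda'$ on $\mathbb R$ is
$$\mathcal E_\beta(\lambda,\lambda')=E|X_1-X_1'|^\beta-\tfrac12E|X_1-X_2|^\beta-\tfrac12E|X_1'-X_2'|^\beta,$$
where $X_j\sim\lambda$ and $X_j'\sim\lambda'$ are independent. For $0<\beta<2$ it is nonnegative, and it vanishes only when $\lambda=\lambda'$ [16]. Let $\mu_\beta=E|N(0,1)|^\beta$, and put
$$L(\tilde\theta)=\lim_{n\to\infty} n^{\beta/2}\big(r_n(\tilde\theta)-d\big),\qquad L_*=2^{\beta/2-1}\kappa\,\mu_\beta\, m_{2+\beta}.$$

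**Theorem 2.1.** *Assume (A)–(C).*

*(i) $L(\hat\theta_P)=L_*$. Hence $D_n(\tilde\theta)=d^{-1}\big(L(\tilde\theta)-L_*+o(1)\big)n^{1-\beta/2}$ whenever $L(\tilde\theta)$ exists.*

*(ii) The MLE has $L(\hat\theta)=2^{1-\beta/2}L_*$.*

*(iii) The estimator (2.1) has*
$$L(\hat\theta_\nu)=\sigma^\beta L_*+\kappa\int|x|^2\,\mathcal E_\beta\big(\nu_x,N(0,\sigma^2|x|^2)\big)\,dQ(x).$$

*(iv) Let $U\sim N(0,I)$ and $S=0$. If $\hat\theta_{init}$ is the MLE, or is itself of the form (2.1), then $D_n(\hat\theta_\nu)=O(n^{1-\beta})$.*

The proof uses the local coordinates $u=\sqrt n(\theta'-\theta)$, where $\theta$ is the true parameter. In these coordinates $nf_n$ becomes $F(u)=\sum_i\rho(\varepsilon_i-a_i^\top u)$. We write $\hat u$ for the MLE and $\bar u$ for Pitman's estimator.

Put $\delta=n^{-\beta/4}$, $\bar x=(x,w(x))$ and $\bar a_i=\bar x_i/\sqrt n$. For $v\in\mathbb R^{d+1}$ define
$$R(v)=\sum_i a_i\big[\psi(\varepsilon_i-\bar a_i^\top v)-\psi(\varepsilon_i)+\bar a_i^\top v\big],$$
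and abbreviate $R(u,0)$ to $R(u)$. A Newton step from $u$ leads to
$$u-\nabla F(u)=Z+R(u). \tag{2.2}$$
With $\gamma=N(0,I)$, the Gaussian-smoothed step from $u$ leads to
$$\Gamma(u)=Z+\int R(u+u')\,\gamma(du').$$
The next two lemmas are proved in the appendix.

**Lemma 2.2.**

*(a) There are random variables $M_n$, bounded in every $L^q$, such that $|R(v)|\le\delta M_n(1+|v|^2)$ for all $v$.*

*(b) The triple $(Z,z,R/\delta)$ converges in law to $(Z_\infty,\zeta,W)$, where the last component carries the topology of uniform convergence on compact sets. The elements $Z_\infty\sim N(0,I)$, $\zeta-Z_\infty\sim N(0,(\sigma^2-1)I)$ and $W$ are independent. The field $W$ is continuous, centered and Gaussian, with $W(0)=0$ and*
$$E|W(v)-W(v')|^2=\kappa\int|x|^2\,|\bar x^\top(v-v')|^\beta\,dQ. \tag{2.3}$$

*(c) Let $u_n$ be bounded in every $L^q$ and let $\xi_n\in\partial F(u_n)$. Then $(u_n-\xi_n-Z)/\delta$ is bounded in every $L^q$ and equals $R(u_n)/\delta+o_P(1)$.*

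**Lemma 2.3.**

*(a) For fixed $b\in\mathbb R^d$ and any $C_n\succeq0$, the minimizer of $F(u)-b^\top u+\frac12|u-z|^2_{C_n}$ is bounded in every $L^q$.*

*(b) $\|\bar u-\Gamma(Z)\|_q=O(\delta^2)$ for every $q$.*

*Proof of Theorem 2.1.* We begin with (iii). Since $\nu$ is centered and $\sum_i a_ia_i^\top=I$, the variable $T=\sqrt n(\hat\theta_\nu-\theta)$ satisfies
$$T-Z=\int R(z+u,s)\,\nu(du,ds).$$
By Lemma 2.2(a), $(T-Z)/\delta$ is bounded in every $L^q$, and the contribution of the tails of $\nu$ to it is uniformly small. By Lemma 2.2(b), it converges in law, and hence in second moment, to $\int W(\zeta+u,s)\,d\nu$. Polarizing (2.3) and applying (1.2) gives
$$L(\hat\theta_\nu)=\kappa\int|x|^2\Big(E|x^\top\zeta+X_1|^\beta-\tfrac12E|X_1-X_2|^\beta\Big)dQ,$$
where $X_1,X_2\sim\nu_x$ and $\zeta$ are independent. Since $-x^\top\zeta\sim N(0,\sigma^2|x|^2)$, the expression in parentheses equals
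$$\mathcal E_\beta\big(\nu_x,N(0,\sigma^2|x|^2)\big)+2^{\beta/2-1}\mu_\beta\sigma^\beta|x|^\beta.$$
This proves (iii). The same computation, with $Z$ in place of $z$ and the Gaussian kernel, gives $E|\Gamma(Z)-Z|^2/\delta^2\to L_*$. Part (i) follows from Lemma 2.3(b) and Proposition 1.1.

By Lemma 2.3(a), we may apply Lemma 2.2(c) with $u_n=\hat u$ and $\xi_n=0$. Thus $(\hat u-Z)/\delta$ is bounded in every $L^q$ and converges in law to $W(Z_\infty)$. The second moment of this limit is $\kappa\mu_\beta m_{2+\beta}$, which proves (ii).

For (iv), differentiating the Gaussian density gives $\nabla\Gamma(u)=\int R(u+u')u'^\top\gamma(du')$. Therefore
$$|\Gamma(u)-\Gamma(Z)|\le K\delta M_n\big(1+|u|^2+|Z|^2\big)|u-Z|. \tag{2.4}$$
We have shown that both kinds of starting point satisfy $\|z-Z\|_q=O(\delta)$. Hölder's inequality and Lemma 2.3(b) give
$$\|\Gamma(z)-\bar u\|_2=O(\delta^2). \tag{2.5}$$
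Equality in (1.1) now yields $D_n=O(n\delta^4)=O(n^{1-\beta})$. ∎

Part (iii) says that the best kernel is the limiting error distribution of the starting point. A smoothed step attains $L_*$ if and only if $\sigma=1$ and $\nu_x=N(0,|x|^2)$ for $Q$-almost every $x\neq0$. Without smoothing, (iii) reads $L=\sigma^\beta L(\hat\theta)$. Thus a second Newton step improves on the first whenever $\sigma>1$. Any fixed number of further steps leaves $L$ at the value of the MLE.

## 3. The Moreau Envelope.

We consider two estimators based on the envelope. The first is the proximal step of [3]:
$$\hat\theta_{ose}=\operatorname{prox}_{f_n}^{C_n}(\hat\theta_{init}).$$
The second is a Newton step on the envelope. The envelope of a quadratic with Hessian $I$ has Hessian $B_n=(I+C_n)^{-1}C_n$, so we set
$$\hat\theta_M=\hat\theta_{init}-B_n^{-1}\nabla e_{C_n}f_n(\hat\theta_{init}).$$

**Theorem 3.1.** *Assume (A)–(C), and let $C_n\succ0$ be nonrandom.*

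*(i) If $B_n\to B$, then*
$$L(\hat\theta_M)=\kappa\mu_\beta\int|x|^2\big(|x|^2+(\sigma^2-1)|Bx|^2\big)^{\beta/2}dQ\ \ge\ L(\hat\theta).$$

*(ii) If $n^{\beta/4}C_n\to\Lambda$, then $L(\hat\theta_{ose})=L(\hat\theta)+(\sigma^2-1)\operatorname{tr}\Lambda^2$.*

*Proof.* Let $p$ be the proximal point in local coordinates. Then $\xi=C_n(z-p)$ lies in $\partial F(p)$, and $\hat\theta_M$ corresponds to $p-\xi$. Put $\tilde R=p-\xi-Z$. By Lemmas 2.3(a) and 2.2(c), $\tilde R/\delta$ is bounded in every $L^q$ and equals $R(p)/\delta+o_P(1)$. Solving for $p$ gives
$$p-Z=B_n(z-Z)+(I+C_n)^{-1}\tilde R.$$

In case (i), it follows that $\tilde R/\delta$ converges in law to $W(Z_\infty+B(\zeta-Z_\infty))$. The argument of $W$ is independent of $W$ and has law $N(0,I+(\sigma^2-1)B^2)$. Now apply (2.3) and (1.2).

In case (ii), $(p-Z)/\delta$ is bounded in every $L^q$ and converges in law to $\Lambda(\zeta-Z_\infty)+W(Z_\infty)$. The two terms are uncorrelated, so (1.2) gives the result. ∎

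Every sequence $B_n$ has a convergent subsequence. Hence no nonrandom scaling lets $\hat\theta_M$ improve on the MLE at second order. Part (ii) refines the tolerance rule of [3]: an optimization error of order $n^{-1/2-\beta/4}$ already changes the leading term of the deficiency.

## 4. Many Proximal Steps.

One could still choose the scaling from the data, or combine several envelopes. We now allow both. Throughout this section the errors are Laplace.

A *call* specifies either a point $p$, or a pair $(C,b)$ with $C\succeq0$ for which
$$f_n(\theta)+\tfrac12\theta^\top C\theta-b^\top\theta$$
is coercive. In the second case $p$ is the minimizer. Coercivity does not depend on $Y$. The *answer* to the call consists of $p$ and all the residual signs $\operatorname{sign}(Y_i-x_i^\top p)\in\{-1,0,1\}$. One call can therefore supply a subgradient, a scaled proximal point, the gradient of a scaled Moreau envelope, or the exact MLE.

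A *$k$-call estimator* is any measurable function of the answers to $k$ adaptively chosen calls. It may use the design and independent randomization, but it sees $Y$ only through the answers. Let $D_{n,k}$ be the infimum of $D_n$ over these estimators. Let $D^+_{n,k}$ be the same infimum when each answer also includes $f_n(p)$, and hence the value of the envelope. Finally, with $\Phi$ the standard normal distribution function, put
$$\alpha_k=\inf\Big\{\int_{\mathbb R}(\Phi-H)^2:\ H\text{ is a step function with at most $k$ jumps}\Big\}.$$

**Theorem 4.1.** *Assume (A) and Laplace errors.*

*(i) For $1\le k\le cn^{1/4}$,*
$$c\,\frac{\sqrt n}{k^2}\le D_{n,k}\le K\,\frac{\sqrt n}{k^2}.$$

*(ii) For fixed $k$, $\liminf_n D_{n,k}/\sqrt n\ge 2m_3\alpha_k/d$. This bound is the exact limit if $d=1$. It is also the exact limit if $k=1$, in which case the MLE attains it.*

*(iii) For $1\le k\le c\min\{n^{1/8},n^{1/(2d)}\}$, we have $D^+_{n,k}\ge c\sqrt n/k^4$.*

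The order $k^{-2}$ is that of the mean squared error for integrating a Brownian path from $k$ values; see [13]. That result does not apply directly. Our calls return exact, high-dimensional answers about a non-Gaussian process, and their number may grow with $n$.

In the proof we fix $\theta$ and use local coordinates. Let $p_1,\dots,p_k$ be the returned points and let $p_0=0$. For $u\in\mathbb R^d$ put
$$t_i(u)=\frac{\varepsilon_i-a_i^\top u}{|a_i|},\qquad \tau_{ij}(u)=\frac{a_i^\top(p_j-u)}{|a_i|}.$$
We call the $\tau_{ij}$ the *nodes* of index $i$. The $j$th answer tells us on which side of $\tau_{ij}$ each $t_i$ lies. With $\Psi=2\Phi-1$,
$$\Gamma(u)=u+\sum_i a_i\Psi(t_i(u)). \tag{4.1}$$
We need two more lemmas, both proved in the appendix.

**Lemma 4.2.** *Let $\mathcal S$ be a measurable function of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. Suppose each level set of $\mathcal S$ is a relatively open subset of a translate of a linear subspace, chosen measurably from a fixed finite list. Then the conditional law of $\varepsilon$ given $\mathcal S$ is obtained by restricting its density to the level set and normalizing.*

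**Lemma 4.3.** *Fix $A>0$ and let $1\le k\le n$. Let $\omega=(u,p_0,\dots,p_k)$ range over all tuples with $|u|\le A$. Suppose $h_i(\omega)\in[-1,1]$ vanishes unless $|t_i(u)|\le A$. Suppose also that it is determined by $i$ and the ordering of $t_i(u)$, the nodes $\tau_{ij}(u)$, and at most $2n$ fixed numbers. Then*
$$E\sup_\omega\Big|\sum_i\big(h_i(\omega)-Eh_i(\omega)\big)\Big|\le K_A\,n^{1/4}\sqrt{k\log n}.$$

*Proof of Theorem 4.1.*

*Step 1: what the answers reveal.* Suppose two data sets have the same residual signs at $p$. Their objectives then differ by a constant near $p$. For a convex function, being the lexicographically smallest minimizer is a local property. So a call that returns $p$ for one data set also returns $p$ for the other. By induction on the calls, the answers are unchanged if the data move without changing any sign at $p_1,\dots,p_k$. The level sets of the answers are therefore products of open intervals and points.

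Let $T$ be the estimator in local coordinates. By (1.1), the lower bounds will follow from lower bounds on $E|T-\bar u|^2$ that are uniform in $\theta$ and in the algorithm. We may condition on any randomization.

*Step 2: the lower bound in (i).* By (A), there is a set $\mathcal I$ of at least $cn$ indices on which the first coordinate $x_{i1}$ has constant sign and $|x_{i1}|\ge\frac12$. Reveal the signs at $p_0=0$, which determine $Z$. Divide $[1,2]$ into $2(k+1)$ equal open *bins*. Call $i\in\mathcal I$ *hidden* if $t_i(Z)$ lies in a bin containing none of its nodes $\tau_{i0}(Z),\dots,\tau_{ik}(Z)$. Reveal the hidden indices and their bins, and reveal $\varepsilon_i$ for every other index.

By Step 1, each level set of this information is a box in which the hidden $t_i$ range freely over their bins. By Lemma 4.2, the hidden $t_i$ are conditionally independent, with densities within a constant factor of uniform. Let $N$ be their number. Since $\Psi'\ge c$ on $[1,2]$, (4.1) shows that the first coordinate of $\Gamma(Z)$ has conditional variance at least $cN/(nk^2)$.

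Choose $A\ge2$ with $\Pr(|Z|\le A)\ge\frac12$. For a fixed $\omega$ in place of $(Z,p_0,\dots,p_k)$, at least half the bins of each index contain no node. Each $i\in\mathcal I$ is then hidden with probability at least $c/\sqrt n$. For $k\le n^{1/4}$, Lemma 4.3 gives
$$EN\ge c\sqrt n-Kn^{1/4}\sqrt{k\log n}\ge c'\sqrt n.$$
As $T$ is a function of the revealed information, Lemma 2.3(b) yields
$$\|T-\bar u\|_2\ge \|T-\Gamma(Z)\|_2-Kn^{-1/2}\ge c\,n^{-1/4}k^{-1}-Kn^{-1/2}. \tag{4.2}$$
This proves the lower bound for $k$ up to a small multiple of $n^{1/4}$.

*Step 3: part (iii).* We reveal more. Pair, by a fixed rule, hidden indices that have the same signs at all of $p_0,\dots,p_k$. These sign vectors label the regions cut out by $k+1$ hyperplanes through the origin in the space of pairs $(a_i,\varepsilon_i)\in\mathbb R^{d+1}$. So at most $Kk^d$ hidden indices remain unpaired. Reveal their errors, and reveal $\varepsilon_i+\varepsilon_{i'}$ for each pair.

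Moving a pair to $(\varepsilon_i+y,\varepsilon_{i'}-y)$ within its bins changes no sign and no value $F(p_j)$. The level sets are thus products of segments. By Lemma 4.2, the pairs are conditionally independent and nearly uniform on their segments.

Since $\Psi''\le-c$ on $[1,2]$, the second derivative in $y$ of the first coordinate of $\Gamma(Z)$ has constant sign and magnitude at least $c\sqrt n$. On a segment of length $\ell$, that coordinate therefore has variance at least $cn\ell^4$. To see this, project onto the second Legendre polynomial and integrate by parts twice.

Let $N'$ count the hidden indices lying outside the central four fifths of their bins. At least $(N-Kk^d)/2-N'$ pairs have both members in the central part, and each such pair has $\ell\ge c/(k\sqrt n)$. For fixed $\omega$, the mean of $N'$ is $\frac15+o(1)$ times the mean of $N$. Lemma 4.3, applied to $N/2-N'$ on the event $|Z|\le A$, shows that the expected number of these pairs is at least $c\sqrt n$ in the stated range of $k$. Hence (4.2) holds with $k^{-2}$ in place of $k^{-1}$, which proves (iii).

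*Step 4: the lower bound in (ii).* This time we do not reveal the signs at $p_0$. We may assume $\|T-\bar u\|_2\le K\delta$, since otherwise there is nothing to prove. Let $\hat Z$ be the conditional mean of $Z$ given the answers. Then $\|\hat Z-Z\|_2\le\|T-Z\|_2\le K\delta$. Since $\hat Z$ is bounded in every $L^q$, also $\|\hat Z-Z\|_4\to0$. By (2.4) and Lemma 2.3(b),
$$\|\Gamma(\hat Z)-\bar u\|_2=o(\delta).$$

Fix $A$, and reveal the indices with $|t_i(\hat Z)|\ge A$ together with their errors. The $k$ nodes of each remaining index divide $(-A,A)$ into cells. Let $v_i$ be the variance of $\Psi$ under the uniform law on the cell containing $t_i$. Set $v_i=0$ if $t_i$ is a node or $|t_i|\ge A$. By Step 1 and Lemma 4.2, the conditional covariance of $\Gamma(\hat Z)$ has trace
$$(1+o(1))\,n^{-1}\sum_i|x_i|^2v_i.$$

Define $\alpha_k(A)$ as $\alpha_k$, but with the integral restricted to $(-A,A)$. For fixed $\omega$, the density of $t_i$ on this interval is $(1+o(1))|a_i|/2$. Since $\Psi=2\Phi-1$, it follows that $Ev_i\ge(2\alpha_k(A)-o(1))|a_i|$.

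Rounding the cell endpoints to a grid of mesh $2A/n$ changes each $v_i$ by a uniform $o(1)$. After rounding, Lemma 4.3 applies to a constant multiple of $|x_i|^2v_i$. As $\Pr(|\hat Z|>A)\le d/A^2$, we obtain
$$\liminf_n\sqrt n\,E|T-\bar u|^2\ge(1-d/A^2)\,2m_3\alpha_k(A).$$

Finally, $\alpha_k(A)\to\alpha_k$ as $A\to\infty$. Indeed, take nearly optimal step functions with values in $[0,1]$. Pass to a subsequence along which their values converge and their jump locations converge in $[-\infty,\infty]$, and apply Fatou's lemma.

*Step 5: equality in (ii).* For $k=1$ the best step function is $1_{[0,\infty)}$, so $\alpha_1=(\sqrt2-1)/\sqrt\pi$. By Theorem 2.1(i)–(ii), the MLE attains the bound.

Now let $d=1$. Consider a step function $H$ with $\int(\Phi-H)^2<\infty$, having jumps of size $c_j$ at points $b_j$. Then $\sum_jc_j=1$. Let $p_j$ minimize $F(u)-b_ju$. This is the call $(0,b_j/\sqrt n)$, and it does not require knowledge of $\theta$. The estimator $T=\sum_jc_j(p_j-b_j)$ is equivariant. By Lemmas 2.2 and 2.3, $(T-\bar u)/\delta$ converges in law and in second moment to
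$$\int W(Z_\infty+u)\,d(H-\Phi)(u).$$
Here $W$ is a two-sided Brownian motion with variance $2m_3$ per unit time. The limit has variance $2m_3\int(H-\Phi)^2$. Use equality in (1.1) and take the infimum over $H$.

*Step 6: the upper bound in (i).* For $k\le2d$ use the MLE. Otherwise let $J=\lfloor(k-1)/(2d)\rfloor$ and $\lambda_l=l/(J+1-l)$, so that $\lambda_0=0$ and $\lambda_{J+1}=\infty$. First call for $\hat u$. Then call at the points displaced from $\hat u$ by $\pm\lambda_1,\dots,\pm\lambda_J$ along each coordinate axis.

Put $\eta_i=\max_j|x_{ij}|/|x_i|\in[d^{-1/2},1]$. The answers compare $t_i(\hat u)$ with every $\pm\eta_i\lambda_l$. Let $\Psi_i$ be the odd step function equal to $\Psi(\eta_i\lambda_{l+1})$ on $(\eta_i\lambda_l,\eta_i\lambda_{l+1}]$. Then
$$T=\hat u+\sum_i a_i\Psi_i(t_i(\hat u))$$
is an equivariant $k$-call estimator. The numbers $\lambda_l/(1+\lambda_l)$ are equally spaced. The mean value theorem in this variable gives
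$$|\Delta_i(t)|\le Ke^{-|t|}/k,\qquad\text{where }\Delta_i=\Psi_i-\Psi.$$

Condition on the first answer, which consists of $\hat u$ and signs $s_i$. By Lemma 4.2 the nonzero absolute residuals are independent. Direct computation shows that their densities satisfy
$$1-2|a_i^\top\hat u|-y\le g_i(y)\le1\qquad(y>0).$$
Consequently the conditional covariance of $T-\Gamma(\hat u)=\sum_i a_i\Delta_i(t_i(\hat u))$ has trace at most $K\sum_i|a_i|^3/k^2\le Kn^{-1/2}k^{-2}$. Its conditional mean is
$$\sum_i s_i\,a_i|a_i|\int_0^\infty\Delta_i(t)\,dt+O\big(n^{-1/2}(1+|\hat u|)\big).$$

The coefficients of the $s_i$ are nonrandom and $O(1/n)$. If each $s_i$ is replaced by $\operatorname{sign}\varepsilon_i$, the sum has $L^2$ norm $O(n^{-1/2})$. This replacement changes at most $N(|\hat u|)$ signs, where $N(l)=\#\{i:|\varepsilon_i|\le l|a_i|\}$. For integers $l\ge1$ we have $\|N(l)\|_4\le Kl\sqrt n$, so $\|\sup_{l\ge1}N(l)/l^2\|_4\le K\sqrt n$. Hölder's inequality gives $\|N(|\hat u|)\|_2\le K\sqrt n$. The conditional mean is therefore $O(n^{-1/2})$ in $L^2$.

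Together with (2.5), this gives $E|T-\bar u|^2\le K(n^{-1/2}k^{-2}+n^{-1})$. Equality in (1.1) completes the proof. ∎

We do not determine the exact constant in (ii) when both $d>1$ and $k>1$, and we prove no matching upper bound in (iii). The upper bound in (i) uses the individual residual signs. The lower bounds also cover algorithms that see only gradients and proximal points, since those algorithms have less information.

## 5. Examples.

### 5.1. Least Absolute Deviations.

With Laplace errors, least squares has $\sigma^2=2$. Start there, take one ordinary Newton step to a point $\theta_1$, and then set
$$\theta_2=\theta_1+\frac1n\sum_i x_i\left[2\Phi\!\left(\frac{\sqrt n\,(Y_i-x_i^\top\theta_1)}{|x_i|}\right)-1\right]. \tag{5.1}$$
By Theorem 2.1(iv), this closed-form estimator is within a bounded number of observations of the exact minimax estimator. By Theorem 4.1(i), order $n^{1/4}$ calls are necessary and sufficient to achieve the same.

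The conclusion about Moreau smoothing changes if the envelope is applied to each *term* of the likelihood. This replaces $|y|$ by Huber's loss. Its derivative is the sign function convolved with a uniform kernel, an identity also used in [4]. Thresholds $\tau|x_i|/\sqrt n$ correspond in (2.1) to $U=0$, $w(x)=|x|$ and $S$ uniform on $[-\tau,\tau]$. Integration gives
$$\mathcal E_1\big(\mathrm{Unif}[-\tau,\tau],N(0,1)\big)=\frac{(\tau^2+1)(2\Phi(\tau)-1)}{2\tau}+\Phi'(\tau)-\frac\tau3-\frac1{\sqrt\pi}.$$

Theorems 2.1 and 3.1 now give the following limits of $dD_n/(2m_3\sqrt n)$.

| Estimator | Limit |
|---|---|
| One Newton step from least squares | $1/\sqrt\pi\approx0.564$ |
| Newton step on $e_If_n$ from least squares | $(\sqrt{5/2}-1)/\sqrt\pi\approx0.328$ |
| MLE, or two Newton steps | $(\sqrt2-1)/\sqrt\pi\approx0.234$ |
| Termwise envelope, $\tau=3/2$, efficient start | $\approx0.0039$ |
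| Gaussian step (5.1) | $0$ |

A step on the envelope of the sum removes none of the leading deficiency of the MLE. A step on the sum of the envelopes can remove more than 98% of it, but no value of $\tau$ removes all of it.

### 5.2. Errors with a Milder Singularity.

Let $1<\beta<2$ and $\rho(y)=\lambda|y|^{(1+\beta)/2}+\mathrm{const}$, with $\lambda$ chosen to give unit information. The score is continuous and homogeneous of degree $(\beta-1)/2$. A change of variables and dominated convergence verify (B) with
$$\kappa=g(0)\int[\psi(y-1)-\psi(y)]^2\,dy<\infty.$$
The likelihood is now continuously differentiable. The MLE and the Newton step on the envelope still waste order $n^{1-\beta/2}$ observations, while the deficiency of the Gaussian step tends to zero.

## References

[1] M. Akahira and K. Takeuchi, *Non-Regular Statistical Estimation*, Lecture Notes in Statistics 107, Springer, 1995.

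[2] M. A. Arcones, *The Bahadur–Kiefer representation of $L_p$ regression estimators*, Econometric Theory, 12 (1996).

[3] R. Bassett and J. Deride, *One-step estimation with scaled proximal methods*, arXiv:2004.14521, 2020.

[4] X. Chen, O. Fu, J. Tu, and Y. Zhang, *Subgradient methods for nonsmooth sample average approximation*, arXiv:2611.02534, 2026.

[5] M. Falk, *Relative deficiency of kernel type estimators of quantiles*, Annals of Statistics, 12 (1984).

[6] M. Fernandes, E. Guerre, and E. Horta, *Smoothing quantile regressions*, Journal of Business & Economic Statistics, 39 (2021).

[7] R. A. Fisher, *Two new properties of mathematical likelihood*, Proceedings of the Royal Society A, 144 (1934).

[8] M. A. Girshick and L. J. Savage, *Bayes and minimax estimates for quadratic loss functions*, in Proceedings of the Second Berkeley Symposium, 1951.

[9] J. L. Hodges and E. L. Lehmann, *Deficiency*, Annals of Mathematical Statistics, 41 (1970).

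[10] E. L. Ionides, *Maximum smoothed likelihood estimation*, Statistica Sinica, 15 (2005).

[11] J. Jurečková and P. K. Sen, *A second-order asymptotic distributional representation of M-estimators with discontinuous score functions*, Annals of Probability, 15 (1987).

[12] D. M. Kaplan and Y. Sun, *Smoothed estimating equations for instrumental variables quantile regression*, Econometric Theory, 33 (2017).

[13] K. Ritter, *Average-Case Analysis of Numerical Problems*, Springer, 2000.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] N. Sugiura and M. T. Naing, *Improved estimators for the location of double exponential distribution*, Communications in Statistics: Theory and Methods, 18 (1989).

[16] G. J. Székely and M. L. Rizzo, *Energy statistics: A class of statistics based on distances*, Journal of Statistical Planning and Inference, 143 (2013).

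## Appendix A. Proofs

Assumption (B) implies
$$c|y|-K\le\rho(y)\le K(1+y^2),\qquad|\psi(y)|\le K(1+|y|).$$
Hence $g$ and $|g'|$ are at most $Ke^{-c|y|}$, and $Z$ is bounded in every $L^q$.

*Proof of Lemma 2.2.* The measure $d\psi$ has bounded mass on unit intervals. So $J(t)=\int g(y+t)\,d\psi(y)$ is bounded and Lipschitz, and integration by parts gives $J(0)=1$. Fubini's theorem gives $E\psi(\varepsilon-s)-E\psi(\varepsilon-t)=\int_s^tJ$. Since $\psi$ is monotone and $E\psi(\varepsilon)=0$,
$$E|\psi(\varepsilon-s)-\psi(\varepsilon-t)|\le K|s-t|,\qquad|E\psi(\varepsilon-t)+t|\le Kt^2. \tag{A.1}$$

For $|s-t|\le1$ the increments of $\psi$ are bounded, and we claim that
$$\big|E[\psi(\varepsilon-s)-\psi(\varepsilon-t)]^2-V(t-s)\big|\le K|s|\,|t-s|. \tag{A.2}$$
For $|s|>1$ this follows from (A.1). For $|s|\le1$, the difference equals $\int[\psi(y)-\psi(y-t+s)]^2\,(g(y+s)-g(y))\,dy$. Now use $|g(y+s)-g(y)|\le K|s|e^{-c|y|}$ and $\int|\psi(y)-\psi(y-h)|e^{-c|y|}dy\le K|h|$.

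By (A.1), $|ER(v)|\le Kn^{-1/2}|v|^2$. Since $n^{-1/2}=o(\delta)$, it suffices to treat $R^\circ=(R-ER)/\delta$. Put $\iota=(2-\beta)/4>0$. Let $v,v'$ lie in the cube $j+[0,1]^{d+1}$, where $j\in\mathbb Z^{d+1}$. The independent summands of $R^\circ(v)-R^\circ(v')$ are bounded by $Kn^{-\iota}$. By (A.2), their total variance is at most $K(1+|j|)|v-v'|$. Rosenthal's inequality gives
$$\|R^\circ(v)-R^\circ(v')\|_q\le K_q\big[(1+|j|)^{1/2}|v-v'|^{1/2}+n^{1/q-\iota}\big].$$

Chain along dyadic grids down to a mesh between $1/(2n)$ and $1/n$. On a cube of this finest grid, $\bar a_i^\top v$ stays in an interval $[s_i,t_i]$ of length at most $Kn^{-3/2}$. By monotonicity, the oscillation of $R^\circ$ there is at most
$$Kn^{-\iota}\sum_i(\Delta_i+E\Delta_i),\qquad\Delta_i=\psi(\varepsilon_i-s_i)-\psi(\varepsilon_i-t_i).$$
The $\Delta_i$ are independent and lie in $[0,K]$, and $\sum_iE\Delta_i\le Kn^{-1/2}$. So this oscillation has $L^q$ norm at most $K_qn^{-\iota}$.

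Taking a maximum over $m$ variables multiplies an $L^q$ bound by at most $m^{1/q}$, and level $l$ of the chain has at most $K2^{l(d+1)}$ links. Let $\Omega_j(h)$ be the modulus of continuity of $R^\circ$ on cube $j$, in the maximum norm. Summing over the levels gives, for all sufficiently large $q$ and all $h\le1$,
$$\|\Omega_j(h)\|_q\le K_q(1+|j|)^{1/2}\big(h^{1/4}+n^{-\iota/2}\big). \tag{A.3}$$

Summing $q$th powers over $j$ shows that $\sup_j\Omega_j(1)/(1+|j|)$ is bounded in every $L^q$. We have $R^\circ(0)=0$, and the segment from $0$ to $v$ meets at most $K(1+|v|)$ unit cubes. This proves (a).

The bound (A.3) also gives asymptotic equicontinuity on compact sets. By (A.1), (A.2) and polarization, the covariance of $R^\circ(v)$ and $R^\circ(v')$ converges to
$$\frac\kappa2\int xx^\top\big(|\bar x^\top v|^\beta+|\bar x^\top v'|^\beta-|\bar x^\top(v-v')|^\beta\big)\,dQ.$$
For $|t|\le K/\sqrt n$ and any $A>0$,
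$$\big|E\chi(\varepsilon)[\psi(\varepsilon-t)-\psi(\varepsilon)]\big|\le KAn^{-1/2}+K\delta\,\big\|\chi(\varepsilon)1_{\{|\chi(\varepsilon)|>A\}}\big\|_2.$$
Letting $n\to\infty$ and then $A\to\infty$ shows that $R^\circ(v)$ is asymptotically uncorrelated with $\sum_ia_i\chi(\varepsilon_i)$. The same argument applies to $Z$. The Lindeberg theorem gives the joint finite-dimensional limits, which proves (b).

The subdifferential of a finite convex function is the closed convex hull of the limits of nearby gradients [14, Theorem 25.6]. By (2.2), $u_n-\xi_n-Z$ thus lies in the closed convex hull of the limit points of $R(u)$ as $u\to u_n$. Part (c) follows from (a) and asymptotic equicontinuity. ∎

*Proof of Lemma 2.3.* Let
$$u_0=Z+b+(I+C_n)^{-1}C_n(z-Z-b),$$
which is bounded in every $L^q$. Define the convex function
$$H(u)=F(u_0+u)-F(u_0)-(u_0-Z)^\top u.$$
Between $u_0$ and $u_0+u$, the objective in (a) increases by exactly $H(u)+\frac12|u|^2_{C_n}$.

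Put $\eta=2\delta M_n(1+|u_0|^2)$, so that $|R(u_0+u)|\le\eta(1+|u|^2)$. Integrating (2.2) along a ray gives
$$\big|H(u)-\tfrac12|u|^2\big|\le\eta\big(|u|+|u|^3/3\big). \tag{A.4}$$
On the event $\mathcal A=\{\eta\le\frac18\}$ we have $H\ge\frac13$ on the unit sphere. By convexity, $H(u)\ge|u|/3$ for $|u|\ge1$. On $\mathcal A$, the minimizer $p$ therefore satisfies $|p-u_0|\le1$. The probability of $\mathcal A^c$ decays faster than any power of $n$.

Off $\mathcal A$ a crude bound suffices. Let $G=K\sum_i(1+\varepsilon_i^2)$, so $\|G\|_q=O(n)$. Since $\sum_i|a_i^\top u|\ge c\sqrt n|u|$,
$$c\sqrt n\,|u|-G\le F(u)\le G+K|u|^2. \tag{A.5}$$
Comparing the objective at $p$ and at $z$ gives $|p|\le K(G+|z|^2)$. Hölder's inequality now proves (a).

For (b), take $b=0$ and $C_n=0$, so that $u_0=Z$. Let $\pi$ be the density proportional to $e^{-F}$. Integration by parts gives $\int\nabla F\,d\pi=0$, so (2.2) yields the exact identity
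$$\bar u=Z+\int R\,d\pi.$$
On $\mathcal A$, both $e^{-H(u)}$ and $e^{-|u|^2/2}$ are at most $Ke^{-|u|/3}$. By (A.4), they differ by at most $K\eta(1+|u|^3)e^{-|u|/3}$. Also $\int e^{-H}\ge c$, by (A.4) on the unit ball. After normalizing, and writing $\gamma$ also for its density,
$$\int(1+|u|^2)\,|\pi(Z+u)-\gamma(u)|\,du\le K\eta.$$
Thus $|\bar u-\Gamma(Z)|\le K\eta^2$ on $\mathcal A$.

In all cases, (A.5) gives $\pi(u)\le Ke^{2G-|u|}$, and hence $|\bar u|\le KG$. Since $\Gamma(Z)$ is bounded in every $L^q$, the event $\mathcal A^c$ contributes a negligible amount. ∎

*Proof of Proposition 1.1.* Fix $n$. The law of $\hat\theta_P-\theta$ does not depend on $\theta$, and it has all moments because $|\bar u|\le KG$. Take the prior density $\varpi_\tau(\theta)\propto(1+|\theta|/\tau)^{-d-1}$. In the expansion of the average risk about $\hat\theta_P$, the cross term is twice
$$\int E_\theta\big[\langle\tilde\theta-\hat\theta_P,\hat\theta_P-\theta\rangle\,\varpi_\tau(\theta)\big]\,d\theta.$$
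If $\varpi_\tau(\theta)$ is replaced by $\varpi_\tau(\hat\theta_P)$, this integral vanishes by the definition of $\hat\theta_P$. Moreover,
$$\left|\frac{\varpi_\tau(\hat\theta_P)}{\varpi_\tau(\theta)}-1\right|\le\Big(1+\frac{|\hat\theta_P-\theta|}\tau\Big)^{d+1}-1.$$
This bound justifies the use of Fubini's theorem. With the Cauchy–Schwarz inequality, it also shows that the cross term tends to zero as $\tau\to\infty$. This proves (1.1). For an equivariant estimator none of the expectations depends on $\theta$, so equality holds.

For (1.2), let $T=\sqrt n(\tilde\theta-\theta)$, and let $\ell_u$ be the density of the data at $\theta+u/\sqrt n$. Equivariance gives
$$u=\int T\,\big(\sqrt{\ell_u}+\sqrt{\ell_0}\big)\big(\sqrt{\ell_u}-\sqrt{\ell_0}\big).$$
Since $(\sqrt g)'\in L^2$, we have $\sqrt{\ell_u}-\sqrt{\ell_0}=\frac12u^\top Z\sqrt{\ell_0}+o(|u|)$ in $L^2$. As $u\to0$, the functions $T\sqrt{\ell_u}$ are bounded in $L^2$ and converge pointwise, hence weakly, to $T\sqrt{\ell_0}$. It follows that $E[TZ^\top]=I$. Together with $E[ZZ^\top]=I$, this gives $E|T-Z|^2=E|T|^2-d$. ∎
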